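# The Optimal Fraction of Newton's Convergence Ball Retained by Chebyshev–Halley Methods for Holomorphic Operators

Claude

*Autonomous unpublished manuscript*

**Abstract-** Let $F$ be holomorphic on an open subset of a complex Banach space $X$, and suppose that Newton's map sends the ball of radius $R$ about a regular zero into itself. We prove that all convex combinations of the Chebyshev and Halley methods converge cubically on the concentric ball of radius $c(X)R$, and we characterize the best constant $c(X)$. In every Hilbert space it equals $\sqrt{2\sqrt3-3}=0.6812\ldots$. Its minimum over all Banach spaces lies between $0.4677$ and $0.492$. For each real value of the parameter we find the best constant within a factor of three. Over the real field no positive constant exists.

**Keywords:** *Chebyshev–Halley methods, Newton's method, Banach space, local convergence, optimal radius.*

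**MSC:** 65J15, 47J25, 46G20, 30C80.

## I. Introduction

Let $X\neq\{0\}$ and $Y$ be complex Banach spaces, let $\Omega\subseteq X$ be open, and let $F:\Omega\to Y$ be Fréchet differentiable over $\mathbb C$, that is, holomorphic. We wish to approximate a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

which is *regular*, meaning that $F'(x^*)$ is invertible. An open ball $B(x^*,r)\subseteq\Omega$ is a *convergence ball* of an iteration if the iteration is defined on it, maps it into itself, and converges to $x^*$ from each of its points.

The following operator on $C[0,1]$, from [1, Example 3.2], motivates our question:

$$F(\varphi)(s)=\varphi(s)-5s\int_0^1\theta\varphi(\theta)^3\,d\theta. \tag{1.2}$$

The largest convergence ball of Newton's method about $0$ has radius $0.3162\ldots$ (see Example 4.3). The radius reported in [1] for a family of third order methods is $0.0108$. It is also noted in [1, Remark 2.2] that the radius obtained there never exceeds the corresponding estimate for Newton's method. How much of Newton's ball can these methods really lose?

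The family, which comes from [6], is $x_{n+1}=T_\alpha(x_n)$, where $\alpha\in\mathbb R$ and

$$
\begin{aligned}
T_\alpha(x)&=x-\left[I+K(x)+\alpha K(x)^2(I-K(x))^{-1}\right]F'(x)^{-1}F(x),\\
K(x)&=\tfrac12F'(x)^{-1}F''(x)F'(x)^{-1}F(x).
\end{aligned}\tag{1.3}
$$

For $\alpha=0$ the term containing $(I-K(x))^{-1}$ is omitted, and we obtain Chebyshev's method. The value $\alpha=1$ gives Halley's method. We write $N(x)=x-F'(x)^{-1}F(x)$ for Newton's map. The suprema of the radii of the convergence balls of $N$ and $T_\alpha$ are denoted by $R_N$ and $R_\alpha$.

Earlier local results start from majorants of the derivatives of $F$. For Newton's method, see [7]. Huang and Ma [10] treated a related Euler–Halley family under a generalized Lipschitz condition on $F''$, and found the exact radius for nonpositive values of their parameter. The hypotheses were refined in [2, 3]. When such a radius is optimal, it is so for the worst operator having the given majorants.

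We compare instead the true radii of one and the same operator, and use no majorants. Our main result is that, in every complex Hilbert space,

$$R_\alpha\ \ge\ \sqrt{2\sqrt3-3}\;R_N\qquad(0\le\alpha\le1), \tag{1.4}$$

with equality for $\alpha=1$ and an explicit operator. In any complex Banach space we identify the best constant for this range of $\alpha$ through a linear extremal problem, and show that it exceeds $0.4677$. Cauchy's estimates easily give some positive constant; the issue is its best value.

The scalar case is related to classical function theory. Take $X=\mathbb C$ and $x^*=0$. Then $N$ preserves the unit disc exactly when $F$ is starlike of order $1/2$, and $|T_1(z)|<|z|$ is the convexity condition for the meromorphic function $1/F$. So the scalar problem for Halley's method is a radius of convexity problem of the kind studied by Zmorovič and by Singh and Goel [14], and we claim no novelty for it. The number in (1.4) is also MacGregor's radius of convexity for starlike functions of order $1/2$ [12].

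In higher dimensions a step of (1.3) can leave the complex line through $x^*$ and $x$, so the scalar result does not imply (1.4). In fact (1.4) is false in $\ell^1_2$, the space $\mathbb C^2$ with the sum norm.

Section II contains the convergence theorem and the evaluation of the constants. Section III proves optimality. Section IV gives examples, including one which shows that complex scalars are essential.

## II. Local Convergence

Let $B$ be the open unit ball of $X$ and $\mathbb D$ the open unit disc. For $0<\rho<1$ put $m_\rho(\zeta)=(\zeta-\rho)/(1-\rho\zeta)$. We use two standard facts.

* *Schwarz lemma.* If a holomorphic map $\Phi$ from $\mathbb D$ into a Banach space is bounded by $M$ and vanishes to order at least $k$ at $0$, then $\|\Phi(\zeta)\|\le M|\zeta|^k$.
* *Schwarz–Pick inequality.* If $\phi:\mathbb D\to\overline{\mathbb D}$ is holomorphic, then $|\phi'(\zeta)|\le(1-|\phi(\zeta)|^2)/(1-|\zeta|^2)$.

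We first introduce the scalar quantities that govern convergence. Let $\mathcal S(X)$ be the set of holomorphic functions $g:B\to\overline{\mathbb D}$ with $g(0)=0$ and $g'(0)=0$. Put

$$\Lambda g(x,y)=g(x)+\tfrac12g'(x)(y-x).$$

Call $r\in(0,1)$ *admissible* for $X$ if

$$|\Lambda g(x,y)|\le r\quad\text{whenever } g\in\mathcal S(X),\ \|x\|=\|y\|=r. \tag{2.1}$$

The Schwarz lemma, applied to $\zeta\mapsto\Lambda g(\zeta x,\zeta y)$, shows that every positive number below an admissible number is admissible. By continuity, the admissible numbers form a closed subset of $(0,1)$. Denote their supremum by $c(X)$. Theorem 2.3 shows that $0<c(X)<1$, so they form the interval $(0,c(X)]$.

Given an admissible $c$, define on $[0,1]$ the function

$$f_\alpha(t)=t^2\max\{1,\ |1-\alpha|c+|\alpha|t\}.$$

It is continuous and strictly increasing, with $f_\alpha(0)=0$ and $f_\alpha(1)\ge1$. Let $t_\alpha\in(0,1]$ solve $f_\alpha(t)=1$. For $0\le\alpha\le1$ we have $f_\alpha(t)=t^2$ and $t_\alpha=1$.

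**Theorem 2.1** *Let $x^*$ be a regular zero of the holomorphic operator $F$, and let $c$ be admissible for $X$. Suppose that $N$ is defined on $B(x^*,R)\subseteq\Omega$ and maps this ball into itself. Then, for every $\alpha\in\mathbb R$, the ball $B(x^*,t_\alpha cR)$ is a convergence ball of method (1.3), and iterates starting in it satisfy*

$$\|x_{n+1}-x^*\|\le f_\alpha\!\left(\frac{\|x_n-x^*\|}{cR}\right)\|x_n-x^*\|. \tag{2.2}$$

*In particular, for $0\le\alpha\le1$ the radius is $cR$, and*

$$\|x_{n+1}-x^*\|\le\frac{\|x_n-x^*\|^3}{(cR)^2}. \tag{2.3}$$

**Proof.** Replacing $F$ by $x\mapsto F(x^*+Rx)$, we may assume that $x^*=0$ and $R=1$. Differentiation gives $N'=2K$. Hence $N(0)=0$, $N'(0)=0$ and $\|N(x)\|\le\|x\|^2$.

Put $E(x)=N(x)-K(x)x$. Suppressing the argument $x$, we can write (1.3) as

$$T_0=E+KN,\qquad (I-K)T_1=E,\qquad T_\alpha=(1-\alpha)T_0+\alpha T_1. \tag{2.4}$$

If $N=\sum_{k\ge2}P_k$ is the expansion into homogeneous polynomials, then $E=\sum_{k\ge2}(1-k/2)P_k$. Thus $E$ vanishes to order at least three.

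For each functional $\ell$ of norm one, $\ell\circ N\in\mathcal S(X)$. By (2.1), the Hahn–Banach theorem and convexity in $y$,

$$\|E(x)+K(x)y\|\le c\qquad(\|x\|=c,\ \|y\|\le c).$$

Using both $y$ and $-y$, we also get $\|K(x)\|\le1$ for $\|x\|=c$.

For such $x$ and $y$, the maps $\zeta\mapsto K(\zeta x)$ and $\zeta\mapsto E(\zeta x)+\zeta^2K(\zeta x)y$ are holomorphic near $\overline{\mathbb D}$. On the unit circle they are bounded by $1$ and $c$ respectively. At $0$ they vanish to orders at least one and three. The maximum principle and the Schwarz lemma therefore give, for $\|x\|=tc$ with $0<t<1$,

$$\|K(x)\|\le t,\qquad \|E(x)+K(x)y\|\le ct^3\quad\text{if }\|y\|\le ct^2.$$

If $\|y\|>ct^2$, comparison with $ct^2y/\|y\|$ gives the bound $ct^3+t(\|y\|-ct^2)=t\|y\|$. Consequently

$$\|E(x)+K(x)y\|\le t\max\{ct^2,\|y\|\}\qquad(y\in X). \tag{2.5}$$

Since $\|K(x)\|<1$, the point $T_\alpha(x)$ is defined. Apply (2.5) to $T_1=E+KT_1$. The case $\|T_1\|>ct^2$ would give $\|T_1\|\le t\|T_1\|$, which is impossible. Hence $\|T_1\|\le ct^3$.

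By (2.4), $T_\alpha=E+Ky$ with $y=(1-\alpha)N+\alpha T_1$, and

$$\|y\|\le ct^2\left(|1-\alpha|c+|\alpha|t\right).$$

Now (2.5) yields $\|T_\alpha(x)\|\le f_\alpha(t)\|x\|$. If $\|x_0\|<ct_\alpha$, induction gives (2.2) and $\|x_n\|\le f_\alpha(\|x_0\|/c)^n\|x_0\|\to0$. ∎

To evaluate $c(X)$, we must control the radial and transversal derivatives of $g$ together. We do so by running the proof of Dieudonné's lemma [5] on a curved analytic disc. Discs of this shape occur in the three-point interpolation problem for the Euclidean ball [11].

**Lemma 2.2** *Let $g\in\mathcal S(X)$ and $0<\rho<1$. Suppose that $x,v\in X$ satisfy $\|x/\rho+\omega v\|\le1$ for all $|\omega|\le1$. Then*

$$\left|g(x)-\tfrac12g'(x)x\right|+\frac{\rho^2}{2(1-\rho^2)}|g'(x)v|\le\frac{\rho^4-|g(x)|^2}{2\rho(1-\rho^2)}. \tag{2.6}$$

**Proof.** For $|\omega|=1$, the map $\gamma(\zeta)=\zeta\,(x/\rho+\omega m_\rho(\zeta)v)$ sends $\mathbb D$ into $B$, and

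$$\gamma(0)=0,\qquad\gamma(\rho)=x,\qquad\gamma'(\rho)=\frac x\rho+\frac{\omega\rho v}{1-\rho^2}.$$

By the Schwarz lemma, $G=g\circ\gamma$ has the form $\zeta^2\phi(\zeta)$ with $|\phi|\le1$. Here $\phi(\rho)=g(x)/\rho^2$, and

$$g(x)-\tfrac12g'(x)x-\frac{\omega\rho^2}{2(1-\rho^2)}g'(x)v=G(\rho)-\frac\rho2G'(\rho)=-\frac{\rho^3}2\phi'(\rho).$$

Apply the Schwarz–Pick inequality, and choose $\omega$ to maximize the modulus of the left side. ∎

Let $\rho_0=0.74589\ldots$ be the root of $\rho^3-3\rho^2-\rho+2$ in $(0,1)$. Define

$$c_H=\sqrt{2\sqrt3-3}=0.6812\ldots,\qquad c_B=\frac{\rho_0^2}{1+\rho_0-\rho_0^2}=\frac{\rho_0^3}{2(1-\rho_0^2)}=0.4677\ldots.$$

For $0<r<1$ and $0\le a<1$, we shall use the Blaschke product

$$G_{r,a}(\zeta)=\zeta^2\,\frac{a+m_r(\zeta)}{1+am_r(\zeta)},$$

which satisfies

$$G_{r,a}(r)=ar^2,\qquad G_{r,a}'(r)=2ar+\frac{r^2(1-a^2)}{1-r^2}. \tag{2.7}$$

We also fix $u\in X$ and a functional $\ell$ with $\|u\|=\|\ell\|=\ell(u)=1$.

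**Theorem 2.3** *The following statements hold.*

*(a) For every nonzero complex Banach space, $c_B\le c(\ell^1_2)\le c(X)\le c_H$.*

*(b) For every nonzero complex Hilbert space, $c(X)=c_H$.*

*(c) $c(\ell^1_2)<0.492$.*

**Proof.** (a) Let $\|x\|=\|y\|=c_B$ in any space. Take $\rho=\rho_0$ and $v=(1-\rho^2)y/\rho^2$. The first expression for $c_B$ gives $\|x\|/\rho+\|v\|=1$, so Lemma 2.2 applies. It yields

$$|\Lambda g(x,y)|\le\frac{\rho^3}{2(1-\rho^2)}=c_B.$$

Thus $c_B$ is always admissible.

If $\|x\|=\|y\|=r$ and $g\in\mathcal S(X)$, then $\tilde g(\xi,\eta)=g((\xi x+\eta y)/r)$ belongs to $\mathcal S(\ell_2^1)$. Moreover $\Lambda\tilde g((r,0),(0,r))=\Lambda g(x,y)$. Hence $c(\ell^1_2)\le c(X)$.

Finally, let $c_H\le r<1$ and $a=(1-r^2)/(2r)\in(0,1)$. For $g=G_{r,a}\circ\ell$, (2.7) gives

$$\Lambda g(ru,-ru)=G_{r,a}(r)-rG_{r,a}'(r)=-r\,\frac{(1+r^2)^2}{4(1-r^2)}. \tag{2.8}$$

The last fraction equals $1$ at $r=c_H$ and exceeds $1$ for $r>c_H$. Hence $c(X)\le c_H$.

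(b) We must prove that $r=c_H$ is admissible. Put

$$s=r^2,\qquad b=\frac{1-s}4=1-\frac{\sqrt3}2,\qquad U_0=\frac s{1-s}=\frac{\sqrt3}2=1-b.$$

Let $g\in\mathcal S(X)$ and $\|x\|=\|y\|=r$. Write $y=\mu_0x+z$ with $z\perp x$, and set $\mu=|\mu_0|\le1$. Then $\|z\|^2=s(1-\mu^2)$ and

$$\Lambda g(x,y)=\mu_0g(x)+(1-\mu_0)\left(g(x)-\tfrac12g'(x)x\right)+\tfrac12g'(x)z. \tag{2.9}$$

Put $q=(1-\mu)/(1+\mu)\in[0,1]$. By the intermediate value theorem, there is $p\in[s,1)$ such that

$$q=\frac{p(p-s)}{s(1-p)^2}. \tag{2.10}$$

Choose

$$\rho=\sqrt p,\qquad v=\frac{1-p}{(1+\mu)p}\,z.$$

Then $v\perp x$ and $\|v\|^2=(1-p)^2sq/p^2=1-s/p$. So Lemma 2.2 applies. With $w=|g(x)|$, relations (2.6) and (2.9) give

$$|\Lambda g(x,y)|\le\mu w+\frac{(1+\mu)(p^2-w^2)}{2\rho(1-p)}\le\frac{(1+\mu)\rho^3}{2(1-p)}+\frac{\mu^2\rho(1-p)}{2(1+\mu)},$$

where the second step maximizes a quadratic in $w$.

Since $p\ge s>1/3$, we have $\rho(1-\rho^2)\le r(1-r^2)=4br$. Substituting $\mu=(1-q)/(1+q)$, we obtain

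$$\frac{|\Lambda g(x,y)|}r\le\frac{U+b(1-q)^2}{1+q},\qquad U:=\frac{\rho^3}{r(1-p)}.$$

It remains to prove that $U\le V$, where

$$V:=1+q-b(1-q)^2=U_0+q(1+2b-bq)>0.$$

Comparing coefficients of the powers of $p$ verifies the identity

$$\frac{s^3(1-p)^2}{(1-s)^2}+\frac{s(3-s)}{1-s}\,p(p-s)-p^3=(p-s)^2\left(\frac s{(1-s)^2}-p\right).$$

Its right side is nonnegative, because $s/(1-s)^2>1$. Divide by $s(1-p)^2$, and use (2.10) and $3-s=2(1+2b)$. The result is

$$U^2\le U_0^2+2U_0(1+2b)q.$$

On the other hand,

$$V^2=U_0^2+2U_0(1+2b)q+q^2\left[(1+2b-bq)^2-2bU_0\right].$$

The bracket is positive, since $1+2b-bq\ge1$ and $2bU_0=2b(1-b)\le1/2$. Therefore $U\le V$.

(c) Let $r=0.492$. On the unit ball of $\ell^1_2$ define

$$g(\xi,\eta)=\frac{32}9\,\xi\left(\eta-\frac\xi9\,m_r(\xi-\eta)\right).$$

We have

$$|g|\le4\cdot\tfrac89|\xi|\left(|\eta|+\tfrac19|\xi|\right)\le(|\xi|+|\eta|)^2,$$

so $g\in\mathcal S(\ell^1_2)$. For $x=(r,0)$ and $y=(0,r)$,

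$$\frac{\Lambda g(x,y)}r=\frac{16r}9\left(1+\frac{2r}{9(1-r^2)}\right)=1.0008\ldots>1.$$

Hence $r$ is not admissible. ∎

For entire functions of one variable, the Newton iterates may even be allowed to leave the initial disc.

**Corollary 2.4** *Let $x^*$ be a simple zero of a nonlinear entire function $F:\mathbb C\to\mathbb C$. Suppose that Newton's method converges to $x^*$ from every point of $B(x^*,d)$. Then $B(x^*,0.26\,d)$ is a convergence ball of (1.3) for every $\alpha\in[0,1]$.*

**Proof.** Take $x^*=0$. The component $W$ of the Newton basin that contains $0$ is simply connected, by [13, Theorem 2.7]. It is not $\mathbb C$, since otherwise $N$ would be a nonaffine entire map with empty Julia set. Let $\psi:\mathbb D\to W$ be conformal with $\psi(0)=0$.

For $0<|z|<d$ put $\rho=|\psi^{-1}(z)|$. The Schwarz lemma gives $\rho\le|z|/d$ and $|\psi^{-1}(N(z))|\le\rho^2$. Koebe's growth theorem [5] states that

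$$\frac{|\zeta|}{(1+|\zeta|)^2}\le\left|\frac{\psi(\zeta)}{\psi'(0)}\right|\le\frac{|\zeta|}{(1-|\zeta|)^2}.$$

It follows that $|N(z)|/|z|\le\rho/(1-\rho)^2$, which is at most $1$ for $\rho\le(3-\sqrt5)/2$. Apply Theorem 2.1 with $R=(3-\sqrt5)d/2$ and $c=c_H$, noting that $c_HR>0.26\,d$. ∎

## III. Optimality of the Radius

Define

$$\kappa_\alpha(X)=\inf\frac{R_\alpha}{R_N}.$$

The infimum runs over all holomorphic operators on open subsets of $X$ and their regular zeros with $R_N<\infty$. The ball $B(x^*,R_N)$ is an increasing union of convergence balls, so Theorem 2.1 applies with $R=R_N$. From now on, $t_\alpha$ is computed with $c=c(X)$. Put

$$\sigma=\sqrt{\frac{\sqrt5-1}2}=0.7861\ldots,\qquad\sigma_\alpha=\min\{\sigma,\ |1-\alpha|^{-1/2}\},$$

with $\sigma_1=\sigma$.

Let $x^*=0$. By (2.4), $T_\alpha$ vanishes to order at least three at $0$. The Schwarz lemma then shows that $T_\alpha$ strictly decreases the norm of every nonzero point of a convergence ball. Thus

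$$T_\alpha(x)\text{ is undefined, or }\ \|T_\alpha(x)\|\ge\|x\|>0\quad\Longrightarrow\quad R_\alpha\le\|x\|. \tag{3.1}$$

The same test applies to $N$ and $R_N$.

The next lemma lets us prescribe the Newton map. It is the standard construction of a starlike mapping from a vector field (see [9]), and we include its proof.

**Lemma 3.1** *Let $N:B\to B$ be holomorphic, with $N(0)=0$ and $N'(0)=0$. Then $N$ is the Newton map of a holomorphic operator $F:B\to X$ with $F(0)=0$, $F'(0)=I$ and $R_N=1$.*

**Proof.** We have $\|N(x)\|\le\|x\|^2$, and $N$ is Lipschitz on each smaller concentric ball by Cauchy's estimates. Let $\Phi_\tau$ be the flow of $\dot x=-x+N(x)$. For $\|x\|\le r<1$, the function $z(\tau)=e^\tau\Phi_\tau(x)$ satisfies $\|\dot z\|\le e^{-\tau}\|z\|^2$. Comparison with the scalar equation gives

$$\|z(\tau)\|\le\frac r{1-r+re^{-\tau}}.$$

Hence $\|\Phi_\tau(x)\|\le r$, the flow exists for all $\tau\ge0$, and $\Phi_\tau(x)\to0$.

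Moreover $\|\dot z\|\le e^{-\tau}r^2/(1-r)^2$. So $F=\lim_{\tau\to\infty}e^\tau\Phi_\tau$ exists uniformly on smaller balls. It is holomorphic, and $F(x)=x+O(\|x\|^2)$.

The semigroup law gives $F\circ\Phi_\tau=e^{-\tau}F$. Differentiating in $x$, we get

$$F'(x)=e^\tau F'(\Phi_\tau(x))\,\Phi_\tau'(x).$$

The derivative of a flow is invertible, and $F'(\Phi_\tau(x))\to I$. Thus $F'(x)$ is invertible. Differentiating in $\tau$ at $0$ gives $F'(x)(x-N(x))=F(x)$, so $N$ is the Newton map. Finally, $\|N(x)\|\le\|x\|^2$ shows that $B$ is a convergence ball. ∎

**Theorem 3.2** *Let $X$ be a nonzero complex Banach space.*

*(a) The constant $c(X)$ is optimal for Halley's method, and hence for the range $0\le\alpha\le1$ as a whole:*

$$\min_{0\le\alpha\le1}\kappa_\alpha(X)=\kappa_1(X)=c(X).$$

*(b) For every real $\alpha$,*

$$\tfrac34\,c(X)\,\sigma_\alpha\le c(X)\,t_\alpha\le\kappa_\alpha(X)\le\sigma_\alpha.$$

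*In particular, $c(X)t_\alpha$ is within a factor of three of the best constant, and within a factor of two in Hilbert spaces.*

**Proof.** Theorem 2.1 gives $\kappa_\alpha(X)\ge c(X)t_\alpha$ for all $\alpha$.

(a) Let $c(X)<r<1$. There are $g\in\mathcal S(X)$ and vectors $x,y$ of norm $r$ such that $\lambda=\Lambda g(x,y)$ satisfies $|\lambda|>r$. The map $N=g(\cdot)\,y/\lambda$ satisfies the hypotheses of Lemma 3.1. For the resulting operator,

$$E(x)+K(x)y=\Lambda g(x,y)\,\frac y\lambda=y.$$

By (2.4), either $T_1(x)$ is undefined or $T_1(x)=y$. In both cases (3.1) gives $R_1\le r$. Now let $r$ decrease to $c(X)$.

(b) Take $r=\sigma$ and $a=(1-r^2)/r\in(0,1)$. Since $r^4+r^2=1$, (2.7) gives

$$\tfrac12G_{r,a}'(r)=\frac{1-r^2}2+\frac{r^2}{2(1-r^2)}=1.$$

Apply Lemma 3.1 to $N(x)=\pm G_{r,a}(\ell(x))u$. Then $K(ru)u=\pm u$. With the plus sign, $T_\alpha(ru)$ is undefined for every $\alpha\ne0$. With the minus sign, $T_0(ru)=ru$. Hence $\kappa_\alpha(X)\le\sigma$.

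Next take $N(x)=\ell(x)^2u$. Then $E=0$ and $T_\alpha(\zeta u)=(1-\alpha)\zeta^3u$. If $|1-\alpha|>1$, (3.1) gives $\kappa_\alpha(X)\le|1-\alpha|^{-1/2}$. This proves that $\kappa_\alpha(X)\le\sigma_\alpha$.

Finally, $|1-\alpha|\sigma_\alpha^2\le1$ and $|\alpha|\sigma_\alpha^3\le\sigma+\sigma^3$. For $t=\frac34\sigma_\alpha$ we therefore have $t^2<1$ and

$$t^2\left(|1-\alpha|c(X)+|\alpha|t\right)\le\tfrac9{16}c_H+\tfrac{27}{64}(\sigma+\sigma^3)<0.93.$$

So $t_\alpha\ge\frac34\sigma_\alpha$. The last assertion follows from $\frac34c_B>\frac13$ and $\frac34c_H>\frac12$. ∎

**Remark 3.3**

1. *For scalar equations, $\kappa_0(\mathbb C)=\sigma$.* Thus no member of (1.3) has a larger scalar constant than Chebyshev's method. To see this, normalize $x^*=0$ and $R_N=1$. For $0<|x|=r<\sigma$ put $w=|N(x)|/r$ and $\delta=|E(x)|/r$. Lemma 2.2 with $v=0$ and $\rho=r$ gives
$$w+\delta\le w+\frac{r^2-w^2}{2(1-r^2)}\le\frac{1-r^2}2+\frac{r^2}{2(1-r^2)}=:\theta(r)<1.$$
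Since $|K(x)|\le w+\delta<1$, (2.4) gives $|T_0(x)|\le(\delta+w)r\le\theta(r)r$. As $\theta$ is increasing, $R_0\ge\sigma$. Theorem 3.2(b) supplies the matching upper bound.

2. *Other weight functions cannot gain much.* Consider the scalar method $T=x-h(K)F/F'$, where $h$ is meromorphic on $\mathbb C$ and $h(0)=h'(0)=1$. These are Gander's conditions for third order [8]. No such method retains a fraction larger than $\sqrt{2/3}=0.8164\ldots$ of Newton's radius for all $F$.

   Indeed, suppose that its radius exceeds $r\in(0,1)$ whenever $R_N=1$, and put $k_0=r^2/(2(1-r^2))$. For $|k|\le k_0$, apply Lemma 3.1 to $N(\zeta)=(k/k_0)\zeta^2m_r(\zeta)$. Then $N(r)=0$, $K(r)=k$ and $T(r)=r(1-h(k))$. Hence $h$ has no poles and $|1-h|\le1$ on the disc $|k|\le k_0$. The Schwarz lemma gives $1=|h'(0)|\le1/k_0$, that is, $r^2\le2/3$.

3. We have not determined the numerical value of $c(\ell_2^1)=\min_Xc(X)$ beyond the bounds $0.4677$ and $0.492$. For $\alpha\neq1$, apart from item 1, we have two-sided bounds for $\kappa_\alpha(X)$ but no exact value.

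## IV. Numerical Examples

**Example 4.1** *Equality in (1.4).* Let $X$ be a complex Hilbert space with unit vector $u$. Put $\zeta=\langle x,u\rangle$ and $\beta=(1-c_H^2)/(2c_H)=0.3933\ldots$. Define on $B$

$$F(x)=h(\zeta)\,x,\qquad h(\zeta)=(1-\zeta)^{-(1-\beta)/2}(1+\zeta)^{-(1+\beta)/2}.$$

Since $1+\zeta h'/h=(1-\beta\zeta)/(1-\zeta^2)\ne0$, the derivative $F'(x)$ is invertible and $N(x)=\zeta m_\beta(\zeta)x$. Thus $R_N=1$.

The equation $c_H^4+6c_H^2=3$ gives $m_\beta(c_H)=\beta$. Hence $N(\zeta u)=G_{c_H,\beta}(\zeta)u$. The operator $K(c_Hu)$ acts as $(1+\beta c_H)/2$ on $\mathbb Cu$ and as $\beta c_H/2$ on $u^\perp$, so Halley's step is defined at $c_Hu$. By (2.4) and (2.8),

$$T_1(c_Hu)=-c_Hu.$$

Therefore $R_1=c_H$. By continuity, the error constant in (2.3) cannot be reduced either.

**Example 4.2** Consider the operator of [1, Example 3.1] on the Euclidean unit ball of $\mathbb C^3$:

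$$F(x,y,z)=\left(e^x-1,\ \tfrac{e-1}2y^2+y,\ z\right).$$

Its Newton map is

$$N(x,y,z)=\left(e^{-x}-1+x,\ \frac{(e-1)y^2}{2(1+(e-1)y)},\ 0\right).$$

The first component has modulus at most $(e-2)|x|^2\le|x|$. The second has modulus at most $|y|$ for $|y|\le2/(3(e-1))$, with equality at $y=-2/(3(e-1))$. Hence

$$R_N=\frac2{3(e-1)}=0.3879\ldots,\qquad R_\alpha\ge0.2643\quad(0\le\alpha\le1).$$

Real starting points give real iterates, so the bound also holds in $\mathbb R^3$. The value reported in [1], where $\alpha$ and the norm are not specified, is $0.1496$.

**Example 4.3** For the operator (1.2) on the complex space $C[0,1]$,

$$N(\varphi)(s)=-\frac{10s\int_0^1\theta\varphi(\theta)^3\,d\theta}{1-15\int_0^1\theta^2\varphi(\theta)^2\,d\theta}.$$

If $\|\varphi\|=r<1/\sqrt5$, then $\|N(\varphi)\|\le5r^3/(1-5r^2)$, with equality for $\varphi\equiv r$. So $R_N=1/\sqrt{10}$, and

$$R_\alpha\ge c_B/\sqrt{10}>0.1479\quad(0\le\alpha\le1).$$

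This is more than thirteen times the radius reported in [1] for the majorants chosen there.

**Example 4.4** *There is no reverse inequality.* On the Euclidean space $\mathbb C^2$ let $F(\xi,\eta)=(\xi,\eta+\xi^2)$. Then $N(\xi,\eta)=(0,\xi^2)$, so $R_N=1$. Also $K^2=0$, $E=0$ and $KN=0$. By (2.4), $T_\alpha\equiv0$, and so $R_\alpha=\infty$ for every $\alpha$. The comparison in [1, Remark 2.2] therefore concerns the estimates and does not extend to the true radii.

**Example 4.5** *Complex scalars are essential.* On $\mathbb R$ consider the real analytic function

$$F(x)=x\exp\left(\frac13\int_0^x\frac{\sin t}t\,dt\right),\qquad N(x)=\frac{x\sin x}{3+\sin x}.$$

Since $|N(x)|\le|x|/2$ for all real $x$, Newton's real radius is infinite. However, $K(0)=0$ and $K(\pm2\pi)=\pm\pi/3$. So $K$ takes both values $1$ and $-1$ in $(-2\pi,2\pi)$.

Where $K=1$, method (1.3) is undefined for $\alpha\neq0$. Where $K=-1$, Chebyshev's method has a nonzero fixed point, an extraneous fixed point of the kind familiar from the dynamics of these methods [4]. Thus the real radius of (1.3) is at most $2\pi$ for every $\alpha$, and (1.4) has no real analogue with any positive constant.
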